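\documentclass[envcountsect,envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\search}{\texttt{\textup{search}}}

\begin{document}
\pagestyle{plain}

\title{Using Harmonic Budgets to Simplify Deterministic Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Scheder~\cite{Sch10} proved that, for fixed $d,k\ge 2$, constraint
  satisfaction problems with $n$ variables, $d$ colors and constraints
  of size at most $k$ can be decided deterministically in time
  $\left(\frac{d(k-1)}{k}\cdot\frac{k^d}{k^d-1}\right)^n\poly(n)$.
  His algorithm searches balls of one well-chosen radius. Its analysis
  needs a volume estimate, a random covering code, and the
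  approximation guarantee for Set Cover. We give a short,
  self-contained proof of the same bound that needs none of the three.
  We choose no radius at all: we list starting points greedily and
  give the $i$-th one a search budget proportional to $1/i$. The
  progress guarantees of the greedy steps then add up to a single
  expectation, which is estimated by a geometric series.
\end{abstract}

\section{Introduction}

In a constraint satisfaction problem (CSP), each of $n$ variables
$x_1,\dots,x_n$ is to receive one of $d$ {\em colors}. We take the
colors to be the residues $\Z_d=\{0,\dots,d-1\}$, so an {\em
  assignment} is a vector in $\Z_d^n$. A {\em constraint} is a
disjunction of literals $(x_j\ne c)$, and a {\em $(d,k)$-CSP formula}
is a conjunction of constraints with at most $k$ literals each. The
problem $(d,k)$-CSP asks whether some assignment satisfies such a
formula. Throughout, $d$ and $k$ are constants and no constraint is
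repeated, so a formula has size $\poly(n)$. If $d=1$ or $k=1$, the
problem is trivially solvable in polynomial time, and we assume
$d,k\ge2$.

Sch\"oning~\cite{Schoening} solved $(d,k)$-CSP in randomized time
$(d(k-1)/k)^n\poly(n)$ by taking short random walks from random
assignments. Dantsin et al.~\cite{Dantsin}, working with $d=2$,
replaced the walk by a branching search of a Hamming ball, and the
random starting points by a covering code. For general $d$, their
method takes time $(dk/(k+1))^n\poly(n)$. Scheder~\cite{Sch10} allowed
the search to change a color $c$ only into $c+1$. This lowers the
running time to $B^n\poly(n)$, where
\begin{equation}
  B:=\frac{d}{1+k^{-1}+\dots+k^{-(d-1)}}
   =\frac{d(k-1)}{k}\cdot\frac{k^d}{k^d-1}\ .
  \label{eq-B}
\end{equation}

This paper gives a simpler proof of Scheder's theorem. The number $B$
has a direct meaning. Charge a starting point the search budget that
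is needed to reach a given solution from it. For a random starting
point, the reciprocal of this cost has mean exactly $B^{-n}$. The
proof in~\cite{Sch10} breaks this mean into one term per radius, keeps
the largest term, and builds a covering code for that radius. We use
the mean as it is. If the $i$-th entry of a list receives the budget
$T/i$, then a starting point of cost $c$ is good enough for exactly
$\lfloor T/c\rfloor$ positions of the list. Hence the success
probabilities of all positions add up to at least $TB^{-n}-1$, and
this is all that a greedy choice of the list requires. The two proofs
compare as follows.

\begin{center}
\begin{tabular}{l||l|l}
  task & Scheder~\cite{Sch10} & this paper\\ \hline\hline
  local search & branching & the same\\ \hline
  volume of a ball & largest term of a polynomial & not needed\\ \hline
  finding the radius & dynamic programming & not needed\\ \hline
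  existence of a code & sampling, union bound & not needed\\ \hline
  analysis of greedy & Set Cover approximation (cited) & one expectation\\ \hline
  fast preprocessing & constantly many blocks & the same
\end{tabular}
\end{center}

Several of our ingredients are borrowed. The search and the cyclic
distance are from~\cite{Dantsin} and~\cite{Sch10}. Running a greedy
algorithm on constantly many blocks is from~\cite{Dantsin}, and
analyzing greedy covers by averaging goes back to Stein~\cite{Stein}
and Lov\'asz~\cite{Lovasz}. The closest relatives of our list are the
covers by balls of several radii due to Makino, Tamaki and
Yamamoto~\cite{MTY} and Liu~\cite{Liu}. Their proofs still select a
good radius for each point, sample a code for each radius, and appeal
to Set Cover. Sharing time among runs of many lengths is familiar from
the restart strategies of Luby, Sinclair and Zuckerman~\cite{LSZ}, and
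weighing a sample against its position in a list occurs in the Poisson
functional representation of Li and El Gamal~\cite{LE}. What we add is
the observation that the budgets $T/i$ reduce the whole covering
argument to the few lines of Lemma~\ref{lem-list}.

The bound $B^n\poly(n)$ is no longer the best one. Moser and
Scheder~\cite{MS} reached the base $d(k-1)/k+\varepsilon$ for every
$\varepsilon>0$. They keep the covering code for the starting points,
and add a second code and a case distinction inside the search. In
2026, deterministic $2^{o(n)}$ algorithms for $k$-SAT were
announced~\cite{OpenAI,Claude}, and further proofs
followed~\cite{MP,Ring}; see~\cite{AfterETH} for an account of the
bounds. Once the colors are written in binary, these give much more
than Scheder's theorem. We have not studied their proofs and use
nothing from them. The one in~\cite{Ring}, for instance, combines an
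algorithm for partition functions of sparse instances with the
counting sparsification lemma.

\subsection*{Organization of this paper}

Section~\ref{sec-search} recalls the local search and states it in
terms of budgets. Section~\ref{sec-harmonic} constructs the list of
starting points and completes the proof. Section~\ref{sec-opt}, which
the proof does not need, shows that in our cost model no other list,
budgets or graph on the colors can bring the total budget below $B^n$.

\section{The Algorithm $\search$}
\label{sec-search}

For $\alpha,\beta\in\Z_d^m$, let
$$
  \dist(\alpha,\beta):=\sum_{j=1}^m\big((\beta_j-\alpha_j)\bmod d\big)
  \qquad\text{and}\qquad
  \cost(\alpha,\beta):=k^{\dist(\alpha,\beta)}\ .
$$
Thus $\dist(\alpha,\beta)$ counts how often we must add $1$ to a
coordinate to turn $\alpha$ into $\beta$. The cost is a positive
integer, it depends only on $\beta-\alpha$, and it is multiplicative
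under concatenation of vectors. If $\beta$ is fixed and $\alpha$ is
uniformly random, the coordinates of $\beta-\alpha$ are independent
and uniform. Therefore
\begin{equation}
  \E_\alpha\left[\frac{1}{\cost(\alpha,\beta)}\right]
  =\left(\frac{1+k^{-1}+\dots+k^{-(d-1)}}{d}\right)^m=B^{-m}\ .
  \label{eq-mean}
\end{equation}
Algorithm~\ref{alg-search} is the search of~\cite{Sch10}, with a
budget in place of a radius. We write $e_j$ for the $j$-th unit vector
of $\Z_d^n$.

\begin{algorithm}
\caption{\search(formula $F$, assignment $\alpha$, integer budget $t\ge1$)}
\label{alg-search}
\begin{algorithmic}[1]
  \STATE {\bf if} $\alpha$ satisfies $F$ {\bf then return} \texttt{true}
  \STATE {\bf if} $t<k$ {\bf then return} \texttt{false}
  \STATE $C\leftarrow$ the first constraint of $F$ that $\alpha$ violates
  \FOR{each variable $x_j$ of $C$}
    \STATE {\bf if} $\search(F,\alpha+e_j,\lfloor t/k\rfloor)$
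           {\bf then return} \texttt{true}
  \ENDFOR
  \RETURN \texttt{false}
\end{algorithmic}
\end{algorithm}

\begin{lemma}
  The recursion tree of $\search(F,\alpha,t)$ has at most $2t$ nodes.
  The answer is \texttt{\textup{false}} if $F$ is unsatisfiable, and
  it is \texttt{\textup{true}} if $F$ has a satisfying assignment
  $\beta$ with $\cost(\alpha,\beta)\le t$.
  \label{lem-search}
\end{lemma}
\begin{proof}
  The depth $h$ of the tree obeys $k^h\le t$, so there are at most
  $1+k+\dots+k^h\le 2t$ nodes. The answer \texttt{true} is given only
  after a satisfying assignment has been found. For the last claim we
  use induction on $t$. We are done if $\alpha$ satisfies $F$.
  Otherwise $\alpha$ and $\beta$ differ on some variable $x_j$ of the
  first constraint violated by $\alpha$, because $\beta$ satisfies
  that constraint. Then
  $\cost(\alpha+e_j,\beta)=\cost(\alpha,\beta)/k$ is a positive
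  integer not exceeding $t/k$. So $t\ge k$, and the call for $x_j$
  returns \texttt{true} by induction. \qed
\end{proof}

\section{Harmonic Budgets}
\label{sec-harmonic}

\subsection{A List of Starting Points}

\begin{lemma}
  Let $m\ge1$ and $T:=\lceil(dm+1)B^m\rceil$. In time
  $d^{3m}\poly(m)$ one can deterministically compute
  $\alpha_1,\dots,\alpha_T\in\Z_d^m$, not necessarily distinct, such
  that every $\beta\in\Z_d^m$ has an index $i$ with
  $\cost(\alpha_i,\beta)\le T/i$.
  \label{lem-list}
\end{lemma}
\begin{proof}
  Write down all $\beta\in\Z_d^m$. In round $i=1,\dots,T$, cross out
  every remaining $\beta$ with $\cost(\alpha_i,\beta)\le T/i$, where
  $\alpha_i$ is chosen to cross out as many as possible. By brute
  force a round takes time $d^{2m}\poly(m)$, and $T\le(dm+1)d^m$ since
  $B\le d$.

  Let $p_i:=\Pr_\alpha[\cost(\alpha,\beta)\le T/i]$ for uniformly
  random $\alpha$. This number is the same for all $\beta$. A random
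  choice in round $i$ would cross out a fraction $p_i$ of the
  remaining vectors on average, so the best choice crosses out at
  least that fraction. For given $\alpha$ and $\beta$, the inequality
  $\cost(\alpha,\beta)\le T/i$ holds for exactly
  $\lfloor T/\cost(\alpha,\beta)\rfloor$ indices $i\in\{1,\dots,T\}$.
  Hence, by~(\ref{eq-mean}),
  $$
    \sum_{i=1}^T p_i
    =\E_\alpha\left\lfloor\frac{T}{\cost(\alpha,\beta)}\right\rfloor
    \ge TB^{-m}-1\ge dm\ .
  $$
  The number of vectors left at the end is thus at most
  $d^m\prod_i(1-p_i)\le d^me^{-dm}<1$. \qed
\end{proof}

\subsection{From One Block to All Variables}

Taking $m=n$ would be too slow, so we split the variables into blocks,
as in~\cite{Dantsin}. Since $B>1$, we can fix a constant integer $b$
with $B^b\ge d^3$. By adding fewer than $b$ unused variables, which
changes $B^n$ by a constant factor, we may assume $n=bm$. The
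algorithm has two steps.
\begin{enumerate}
\item Compute the list $\alpha_1,\dots,\alpha_T\in\Z_d^m$ of
  Lemma~\ref{lem-list}.
\item For each $(i_1,\dots,i_b)\in\{1,\dots,T\}^b$, run $\search$ on
  $F$ from the concatenation $(\alpha_{i_1},\dots,\alpha_{i_b})$ with
  budget $\lfloor T/i_1\rfloor\cdots\lfloor T/i_b\rfloor$. Accept if
  and only if some run returns \texttt{true}.
\end{enumerate}

\begin{theorem}
  For all fixed $d,k\ge2$, this deterministic algorithm decides
  $(d,k)$-CSP in time
  $$\left(\frac{d(k-1)}{k}\cdot\frac{k^d}{k^d-1}\right)^n\poly(n)\ .$$
  \label{thm-main}
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem-search}, an unsatisfiable formula is rejected. Now
  let $\beta$ satisfy $F$, and cut it into blocks
  $\beta^{(1)},\dots,\beta^{(b)}\in\Z_d^m$. Since costs are integers,
  Lemma~\ref{lem-list} provides indices $i_j$ with
  $\cost(\alpha_{i_j},\beta^{(j)})\le\lfloor T/i_j\rfloor$.
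  Multiplying these $b$ inequalities and applying
  Lemma~\ref{lem-search}, we see that the run for $(i_1,\dots,i_b)$
  returns \texttt{true}.

  Step~1 takes time $d^{3m}\poly(n)\le B^n\poly(n)$. Step~2 takes time
  $\poly(n)$ per unit of budget, and its budgets add up to at most
  $$
    \left(\sum_{i=1}^T\frac Ti\right)^b\le\big(T(1+\ln T)\big)^b
    \le\big(B^m\poly(m)\big)^b=B^n\poly(n)\ .
  $$
  By~(\ref{eq-B}), this is the stated bound. \qed
\end{proof}

\section{Optimality of the Total Budget}
\label{sec-opt}

Scheder~\cite{Sch10} also lets colors change along the edges of other
vertex-transitive graphs, and shows that no such graph and no common
radius improves his analysis. With budgets, this extends to arbitrary
directed graphs and to unequal radii.

Let $G$ be any directed graph on the colors, and let $\delta(c)$ be
the out-degree of $c$. The search along $G$ gives each variable of the
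violated constraint a $1/k$ share of the budget, and divides this
share evenly among the out-neighbors of its color. Accordingly, a path
$c_0,\dots,c_\ell$ in $G$ has cost $\prod_{j<\ell}k\,\delta(c_j)$. Let
$\cost_G(c,c')$ be the least cost of a path from $c$ to $c'$, or
$\infty$ if there is none, and extend $\cost_G$ to assignments by
multiplying over the coordinates. If all out-degrees equal $\delta$,
an assignment at distance $r$ has cost $(k\delta)^r$, which is the
measure used in~\cite{Sch10}. For the directed cycle we recover
$\cost$.

\begin{proposition}
  Let $\alpha_1,\dots,\alpha_N\in\Z_d^n$ and $t_1,\dots,t_N>0$.
  Suppose that every $\beta\in\Z_d^n$ has an index $i$ with
  $\cost_G(\alpha_i,\beta)\le t_i$. Then $t_1+\dots+t_N\ge B^n$.
\end{proposition}
\begin{proof}
  Fix a color $c$. The reciprocal cost of a path of length $\ell$ from
  $c$ is $k^{-\ell}$ times the probability that the simple random walk
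  from $c$ begins with this path. For each $\ell$ these probabilities
  sum to at most $1$, and every path has length less than $d$. Thus
  $\sum_{c'}1/\cost_G(c,c')\le\sum_{\ell<d}k^{-\ell}=d/B$, and
  $$
    d^n\le\sum_{\beta\in\Z_d^n}\sum_{i=1}^N
    \frac{t_i}{\cost_G(\alpha_i,\beta)}
    \le\left(\frac dB\right)^n\sum_{i=1}^N t_i\ .
  $$
  Dividing by $(d/B)^n$ gives the claim. \qed
\end{proof}

This is a lower bound on budgets in the above cost model only. It does
not apply to a more efficient search, such as the one in~\cite{MS}.

\section{Conclusion and Open Problems}

Theorem~\ref{thm-main} rests on three properties of the cost: the
search reaches a solution within that budget, the cost is
multiplicative, and its reciprocal has mean $B^{-m}$. The blocks serve
only to make the greedy step affordable, and that step uses
exponential space, as it does in~\cite{Sch10}. Both could be dropped
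if the following question had a positive answer.

\begin{quotation}
  \em Is there a list as in Lemma~\ref{lem-list}, of length $T\le
  B^m\poly(m)$, whose $i$-th entry can be computed from $m$ and $i$ in
  time $\poly(m)$?
\end{quotation}

\begin{thebibliography}{99}

\bibitem{Claude}
Claude (Anthropic).
A $2^{o(n)}$ time algorithm for 3-SAT.
Preprint, October 2026.

\bibitem{Dantsin}
E.~Dantsin, A.~Goerdt, E.~A. Hirsch, R.~Kannan, J.~Kleinberg,
C.~Papadimitriou, P.~Raghavan, and U.~Sch\"oning.
A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search.
{\em Theoret. Comput. Sci.}, 289(1):69--83, 2002.

\bibitem{AfterETH}
M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi.
After ETH: Foundations of subexponential parameterized algorithms.
arXiv:2612.03668, 2026.

\bibitem{LE}
C.~T. Li and A.~El Gamal.
Strong functional representation lemma and applications to coding theorems.
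{\em IEEE Trans. Inform. Theory}, 64(11):6967--6978, 2018.

\bibitem{Liu}
S.~C. Liu.
Chain, generalization of covering code, and deterministic algorithm for
$k$-SAT. In {\em Proc. ICALP}, 2018. arXiv:1804.07901.

\bibitem{Lovasz}
L.~Lov\'asz.
On the ratio of optimal integral and fractional covers.
{\em Discrete Math.}, 13:383--390, 1975.

\bibitem{LSZ}
M.~Luby, A.~Sinclair, and D.~Zuckerman.
Optimal speedup of Las Vegas algorithms.
{\em Inform. Process. Lett.}, 47(4):173--180, 1993.

\bibitem{MTY}
K.~Makino, S.~Tamaki, and M.~Yamamoto.
Derandomizing HSSW algorithm for 3-SAT.
arXiv:1102.3766, 2011.

\bibitem{MP}
N.~Mazor and R.~Pass.
Counting from geographic information retrieval: An elementary refutation
of ETH. ECCC TR26-347, 2026.

\bibitem{MS}
R.~A. Moser and D.~Scheder.
A full derandomization of Sch\"oning's $k$-SAT algorithm.
In {\em Proc. STOC}, 2011. arXiv:1008.4067.

\bibitem{OpenAI}
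OpenAI.
The exponential time hypothesis is false.
Preprint, October 2026.

\bibitem{Ring}
{\em A refutation of \#ETH via ring CSPs, and its algorithmic consequences.}
arXiv:2612.34699, 2026.

\bibitem{Sch10}
D.~Scheder.
Using a skewed Hamming distance to speed up deterministic local search.
arXiv:1005.4874, 2010.

\bibitem{Schoening}
U.~Sch\"oning.
A probabilistic algorithm for $k$-SAT and constraint satisfaction problems.
In {\em Proc. FOCS}, pages 410--414, 1999.

\bibitem{Stein}
S.~K. Stein.
Two combinatorial covering theorems.
{\em J. Combin. Theory Ser. A}, 16:391--397, 1974.

\end{thebibliography}

\end{document}
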